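# The Scope of the Index Rule for Interacting Machines: The Finite Case

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Each of $N$ independent machines must be operated a fixed finite number of times, one machine at a time. The payoff is an arbitrary function of the machines' unknown types and of the whole schedule. It need not be additive over time, and it may depend on which machine did what. We ask for which payoffs an index rule, with each index computed from the state of one machine, is optimal for all finitely supported laws of types and observations. A condition on the interchange of adjacent operations is shown to be sufficient. It is also necessary under one assumption: operations come in all degrees of urgency, and a much more urgent one is better done first. Under that assumption all payoffs with an index rule are found explicitly. They are generated, subject to a sign constraint, by the continuous functions that are multiaffine wherever the order of their variables is fixed. The bandit and tax problems arise from minima and maxima. Other members of the class have submodular interactions or are not additive over time. Throughout the class a Gittins index is optimal, and the optimal value is given by a single formula.**

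## I. Introduction

### A. Background

In the multiarmed bandit problem one of $N$ independent machines is operated at each time $m$, and a reward $R(m)$ is received. The object is to maximize the expectation of

$$\sum_m a^mR(m),\qquad 0<a<1. \tag{1.1}$$

Gittins and Jones [2], [3] showed that each machine can be given an index, depending on its own state alone, so that a machine of largest index is always an optimal choice.

Varaiya, Walrand, and Buyukkoc [1] asked what makes this true. Their interchange proof needs neither Markovian dynamics nor complete observation. It rests on two properties: an idle machine does not change, and it earns nothing. Yet the same paper introduces the tax problem, in which only the idle machines contribute to the payoff, and finds an index rule for it too. The two problems can be transformed into each other when there is discounting. As [1] notes at its end, the equivalence is lost when there is none.

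This raises two questions. What do these problems have in common, and which other problems have it? We answer both for machines that are operated finitely often.

### B. Structure of the Problem

We retain from [1] the independence of the machines and the freedom in what is observed. Machine $i$ has an unknown type $\omega_i$, for example its sequence of rewards, and operating it may reveal something about this type. We drop the special form of the payoff, which becomes a function $U(\pi;\omega)$ of the schedule $\pi$ and the types.

The payoff may thus include taxes, switching costs, penalties for idleness, a different discount for each machine, or interactions within any group of machines. Call it *indexable* if an index rule is optimal whatever the laws of the types and observations may be.

### C. The Interchange Condition

Suppose that two adjacent operations, of machines $i$ and $j$, are interchanged. Our condition is that the resulting gain have the form

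$$\lambda\,(r^is^j-s^ir^j). \tag{1.2}$$

Here $(r^i,s^i)$, with $s^i>0$, is determined by the type of $i$ and the number of its operation, and similarly for $j$. The weight $\lambda\ge0$ is determined by the types and the order of the *other* machines.

Section II shows that (1.2) implies an index theorem, with index $\max_\tau E\sum^\tau r/E\sum^\tau s$. Section III proves the converse under the urgency assumption mentioned in the abstract (Assumption A). No continuity, additivity, stationarity, or symmetry is assumed of the payoff, and no regularity is assumed of the index.

### D. The General Solution

Section IV solves (1.2) for $U$. Under Assumption A, every indexable payoff is a sum of contributions from groups $S$ of machines. The contribution of $S$ is specified by a continuous function on $\mathbb R^S$ that is multiaffine wherever the order of the coordinates is fixed. Multiples of $\min_{i\in S}\theta_i$ give the bandit problem, and the functions $\max(\theta_i,\theta_j)$ give the undiscounted tax problem. Any other choice is admissible if the resulting weights $\lambda$ are nonnegative. The same functions give the optimal value.

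### E. Earlier Work and Applications

The index theorem has been extended to rewards multiplied by factors from the idle machines [5], to exponential utility [6], [7], to systems obeying conservation laws [8], and to selection under matroid constraints [9], [10]. See [11] for a survey. Chen and Urgun [16] derive index rules from axioms on preferences over individual stopped schedules.

Necessity has been studied within particular families: discount sequences [12], delay costs [13], switching costs [14], and utilities for Pandora's problem [15]. Those results use other classes of machines or of indexes, so they are not formal corollaries of ours. Here no family of payoffs is chosen in advance, and the class obtained is much larger than the bandit and tax problems.

The sufficiency proof adapts the interchange arguments of [1]–[3]. The first part of Lemma 3.2 is related to Fishburn's ratio representation of transitive bilinear preferences [17]. The value formula extends those of [4], [18], [19]. The algebra of continuous piecewise polynomials is studied in [20].

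Section V determines exactly which schedule costs, time weights, and interference patterns admit an index rule in three standard models.

## II. Sufficiency of the Interchange Condition

### A. An Illustration

Three machines are operated once each and yield independent positive rewards $\theta_1,\theta_2,\theta_3$. Let the payoff be the product of the first two rewards obtained. Then the orders $ijk$ and $jik$ are equally good, while

$$U(kij)-U(kji)=\theta_k(\theta_i-\theta_j).$$

The factor $\theta_k$ is positive and does not involve $i$ or $j$. The expected gain therefore has the sign of $E\theta_i-E\theta_j$, whatever has been learned about $k$.

The optimal value is the product of the two largest means. This is a continuous function of the three means, and it is multiaffine wherever their order is fixed. Both the factorization and this form of the value will recur in general.

### B. Formulation

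There are $N\ge2$ machines. Machine $i$ has a set $\Omega_i$ of types and must be operated exactly $n_i\ge1$ times. Put $n:=\sum_i n_i$. A *schedule* is a word in which each letter $i$ occurs $n_i$ times, and a *history* is an initial segment of a schedule. A *payoff* is a real function $U(\pi;\omega)$ of the schedule and of $\omega=(\omega_1,\dots,\omega_N)$. The argument $\omega$ will often be suppressed.

Each operation returns a signal. The *state* $\mu_i$ of machine $i$ consists of the number of times it has been operated and the conditional joint law of its type and its future signals. Every finitely supported law is allowed. Different machines are independent.

For example, the type may be a reward sequence whose terms are the signals. At the other extreme, all signals may be blank. A policy selects machines on the basis of past signals, with the object of maximizing $EU$.

*Definition 2.1:* The payoff $U$ is *indexable* if there are functions $I_i(\mu_i)$, with values in a common totally ordered set, such that for all initial states every policy that always operates an unfinished machine with largest $I_i$ is optimal.

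A fixed order for breaking ties can be included in the values of the $I_i$.

Write $Q_k(h;\mu)$ for the largest expected payoff when history $h$ has occurred, the states are $\mu=(\mu_1,\dots,\mu_N)$, and machine $k$ is operated next.

### C. The Index Theorem

Consider a schedule $hijy$ with $i\ne j$. Let the two displayed operations be the $t$th of machine $i$ and the $u$th of machine $j$. Define

$$G_{ij}(h,y):=U(hijy)-U(hjiy).$$

When the pair $i,j$ is understood, $\bar h$ and $\bar y$ denote the words $h$ and $y$ with all letters $i,j$ deleted. The types of the other machines are denoted by $\omega_{-ij}$. For vectors in $\mathbb R^2$ put $(r,s)\wedge(r',s'):=rs'-sr'$.

The *interchange condition* holds if there are vectors

$$z^i(t)=(r^i(t),s^i(t)),\qquad s^i(t)>0,\qquad 1\le t\le n_i,$$

depending only on $\omega_i$, and functions $\lambda_{ij}=\lambda_{ji}\ge0$, such that for all schedules and types

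$$G_{ij}(h,y)=\lambda_{ij}(\bar h,\bar y;\omega_{-ij})\;z^i(t)\wedge z^j(u). \tag{2.1}$$

For a machine that has been operated $x<n_i$ times, define the Gittins index

$$\nu_i:=\max_{1\le\tau\le n_i-x}\frac{E\sum_{t=x+1}^{x+\tau}r^i(t)}{E\sum_{t=x+1}^{x+\tau}s^i(t)}. \tag{2.2}$$

The expectation is taken in the current state, and $\tau$ ranges over the stopping times of this machine's signals. We use a standard fact.

*Lemma 2.1:* If the current index is $\nu$, the maximum in (2.2) is attained at the first $\tau\ge1$ at which the machine is finished or has index at most $\nu$.

*Proof:* Consider the stopping problem with running reward $r^i(t)-\nu s^i(t)$ and at least one operation. Its value is zero, and its optimal stopping times attain (2.2). In any later state, continuing has positive value exactly when the index exceeds $\nu$. Backward induction gives the assertion. ∎

*Theorem 2.1:* Suppose the interchange condition holds. After any history and in any states, every machine with largest index (2.2) is an optimal choice. If all weights $\lambda_{ij}$ are positive, no other choice is optimal.

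*Proof:* Use induction on the number of remaining operations. Let $i$ have the largest index $\nu_i$, and let $j$ be another unfinished machine. Consider the following policy.

1. Operate $j$ once, and continue until it is finished or has index at most $\nu_i$. This takes $\tau'$ operations.
2. Operate $i$ for the time $\tau$ of Lemma 2.1.
3. Thereafter follow the index rule, breaking ties by machine number.

After its first operation this policy always selects a machine of largest index. By induction it attains $Q_j$.

Now perform step 2 before step 1. This is feasible, since each stopping time uses the signals of one machine only. The two policies reach the same states, so their schedules are $hj^{\tau'}i^\tau Y$ and $hi^\tau j^{\tau'}Y$ with the same random word $Y$.

These schedules differ by $\tau\tau'$ adjacent interchanges, all with the weight $\Lambda:=\lambda_{ij}(\bar h,\bar Y;\omega_{-ij})$. The total gain is $\Lambda\,Z\wedge Z'$, where $Z$ and $Z'$ are the sums of the vectors in the blocks of $i$ and $j$.

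The word $\bar Y$ is the schedule that the rule in step 3 would produce on the other machines alone. Hence $\Lambda$, $Z$, and $Z'$ are independent. Write $EZ=(\rho,\varsigma)$ and $EZ'=(\rho',\varsigma')$. Then $\rho=\nu_i\varsigma$ and $\rho'\le\nu_j\varsigma'$, so

$$Q_i-Q_j\ge(E\Lambda)(\rho\varsigma'-\varsigma\rho')\ge(E\Lambda)\,\varsigma\varsigma'\,(\nu_i-\nu_j).$$

Both assertions follow. ∎

### D. Examples

*Example 2.1 (Bandit problem):* Let the type be the reward sequence $X^i(1),\dots,X^i(n_i)$, and let $U$ be (1.1). Then (2.1) holds with

$$z^i(t)=a^t(X^i(t),1),\qquad \lambda_{ij}=(1-a)a^{|\bar h|-1}.$$

*Example 2.2 (Undiscounted tax problem with interference):* The $t$th operation of $i$ lasts a time $s^i(t)$ and lowers its tax rate by $r^i(t)$. While $j$ is being operated, the idle machine $i$ is charged at $w_{ij}$ times its current rate. Let $U$ be minus the total charge. Then

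$$G_{ij}=w_{ij}\,r^i(t)s^j(u)-w_{ji}\,s^i(t)r^j(u). \tag{2.3}$$

The interchange condition holds for every symmetric nonnegative matrix $w$.

*Example 2.3 (Submodular interaction):* Let $v$ be a submodular function on the subsets of $\{1,\dots,N\}$. Let $\Phi(P):=Ev(A)$, where $A$ contains each $k$ independently with probability $P_k$.

Each machine has a level $P_i\in[0,1]$. Its $t$th operation raises this level by $s^i(t)$ and pays $r^i(t)\,\partial_i\Phi(P)$. Since $\Phi$ is multiaffine, (2.1) holds with

$$\lambda_{ij}=-\partial_i\partial_j\Phi(P)\ge0.$$

The choice $v(A)=\min(|A|,1)$ gives a problem of Nash's form [5], which becomes (1.1) for levels $1-a^t$ and $r^i(t)=a^tX^i(t)$. Matroid rank functions give problems closely related to [9], [10].

*Example 2.4 (Sums and products):* The payoffs that satisfy the condition with given vectors form a convex cone. Next, let $A$ and $B$ be disjoint groups of machines, with nonnegative payoffs $U_A$ and $U_B$ that satisfy the condition. Evaluate each on the schedule restricted to its group. Then $U_AU_B$ satisfies the condition. Its weights are $\lambda^A_{ij}U_B$ within $A$, $\lambda^B_{ij}U_A$ within $B$, and zero otherwise. Thus an index rule does not require additivity over time.

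## III. Necessity of the Interchange Condition

### A. The Urgency Assumption

A converse needs some hypothesis. If one schedule is best for all types, then fixed priorities are optimal however the other schedules are valued. We assume instead that the types can put the operations in any order of urgency.

*Assumption A:* Each operation has a real *grade* $g^i(t)$, depending only on $\omega_i$, such that:

i) every integer vector equals $(g^i(1),\dots,g^i(n_i))$ for some type of machine $i$;

ii) $G_{ij}(h,y)>0$ whenever $g^i(t)\ge g^j(u)+1$.

Nothing is required of operations whose grades are close. Since grades can be rescaled, the margin 1 may stand for an arbitrarily large difference in rewards. The assumption is in force throughout this section. It has two immediate consequences.

*Sorting:* Fix the types and a history. Suppose some continuation has the property that, of any two of its operations on different machines, the earlier has a grade larger by at least 1. Then it is strictly better than every other continuation. Indeed, it is reached from any other by adjacent interchanges, each of which is an improvement.

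*Rank:* Fix $h,y,\omega_{-ij}$. Take three types of $i$ and three of $j$ that give the interchanged operations the grades $1,2,3$. The resulting matrix $M$ of gains is positive below its diagonal and negative above it. Thus

$$M_{12}M_{23}M_{31}>0>M_{21}M_{32}M_{13},\qquad\text{so}\quad \operatorname{rank}M\ge2. \tag{3.1}$$

Suppose from now on that $U$ is indexable, with indexes $I_i$. The next two lemmas are proved in the Appendixes.

*Lemma 3.1:* For any history $h$ and any states $\mu$, if $i$ is the only maximizer of $Q_k(h;\mu)$, then $I_i(\mu_i)>I_j(\mu_j)$ for every other unfinished machine $j$.

*Lemma 3.2:* Let $O,O'$ be open convex subsets of finite-dimensional vector spaces, and let $I,I'$ map them into a totally ordered set. Let $\mathcal F$ be a family of bilinear forms, each of which satisfies on $O\times O'$

$$F(\mu,\mu')>0\Rightarrow I(\mu)>I'(\mu'),\qquad F(\mu,\mu')<0\Rightarrow I(\mu)<I'(\mu'). \tag{3.2}$$

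Suppose $F_0\in\mathcal F$ and $F_0(\cdot,\mu_0')$ takes both signs on $O$ for some $\mu_0'\in O'$. Then $F_0$ has rank at most two. If its rank is two, every member of $\mathcal F$ is a multiple of $F_0$.

### B. Interchange of Blocks

Fix $i\ne j$ and define

$$B(h;p,q;y):=U(hi^pj^qy)-U(hj^qi^py).$$

We shall construct machines for which $Q_i-Q_j$ is a sum of such differences. The form of the optimal policy is not yet known, so it has to be forced by means of the grades.

*Lemma 3.3:* Fix $x_i<n_i$ and $x_j<n_j$. There are functions $Z_p:\Omega_i\to\mathbb R^2$ and $Z_q':\Omega_j\to\mathbb R^2$, and a function $\lambda$ of constant nonzero sign, such that

$$B(h;p,q;y)=\lambda(h,\bar y;\omega_{-ij})\,Z_p\wedge Z_q' \tag{3.3}$$

for every schedule $hi^pj^qy$ with $p,q\ge1$ in which $h$ contains $x_i$ letters $i$ and $x_j$ letters $j$.

*Proof:* The proof has four steps.

*Step 1 (Test machines):* A *tail* for machine $k$ is a nonincreasing sequence, possibly empty, of negative integers congruent to $k$ modulo $N$. A *pattern* $\alpha$ for machine $i$ consists of an integer $p\ge1$ and a tail of length $n_i-x_i-p$. For each pattern choose a set $E_\alpha$ of three types whose remaining grades are

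$$(c,\ \underbrace{4,\dots,4}_{p-1},\ \text{tail}),\qquad c=1,2,3.$$

Define patterns $\beta$, with integers $q$, and sets $E_\beta$ in the same way for machine $j$. Single out patterns $\alpha_0,\beta_0$ with $p=q=1$.

Given $h$, let $\gamma$ assign to each other machine $k$ a tail covering all its remaining operations. Choose a type $e_k(\gamma)$ with those remaining grades. Let $y_{\alpha\beta\gamma}$ be the word that lists the operations of all the tails in decreasing order of grade. Every word $y$ completing $hi^pj^q$ arises in this way: if its $m$th letter is $k$, give that operation the grade $k-N(m+1)$.

For the moment retain only finitely many patterns, including $\alpha_0,\beta_0$, and finitely many pairs $(h,\gamma)$. Restrict each $\Omega_k$ to any finite subset containing the types just chosen.

In a *test state* of machine $i$, the next signal is a pattern and all later signals are blank. Such a state is a family $\mu=(\mu_\alpha)$ of measures on types, taken up to normalization. Write $|\cdot|$ for total mass. Let $O_i$ consist of those families with all entries positive for which

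$$|\mu_{\alpha_0}|>(1-\epsilon)|\mu|,\qquad \mu_\alpha(E_\alpha)>(1-\epsilon)|\mu_\alpha|\quad\text{for all }\alpha.$$

This is an open convex cone. Define $O_j$ likewise. Give every other machine blank signals and a law $\eta_k$ with mass greater than $1-\epsilon$ at $e_k(\gamma)$.

*Step 2 (The optimal policy):* Only finitely many types and schedules are involved. Payoffs are therefore bounded, and the strict comparisons given by sorting have a uniform positive margin. The following statements hold for all sufficiently small $\epsilon$.

a) After $hi^pj$, with $\alpha$ and $\beta$ observed, the best continuation is $j^{q-1}y_{\alpha\beta\gamma}$. No further information will arrive. With probability $1-O(\epsilon)$ the types lie in $E_\alpha$, $E_\beta$, and $\{e_k(\gamma)\}$, and then sorting applies.

b) After $hi$, with $\alpha$ observed, an optimal policy begins with $i^{p-1}j$. No information arrives before $j$ is operated. With probability $1-O(\epsilon)$ its signal will be $\beta_0$ and the types lie in the chosen sets. On that event $i^{p-1}jy_{\alpha\beta_0\gamma}$ is the unique best continuation.

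c) After $h$, no machine other than $i$ or $j$ is an optimal choice. With probability $1-O(\epsilon)$ the signals are $\alpha_0,\beta_0$ and the types lie in the chosen sets. On that event a deterministic policy produces one fixed schedule. Sort this schedule without interchanging the next operation of $i$ with that of $j$. The result is $hijy_{\alpha_0\beta_0\gamma}$ or $hjiy_{\alpha_0\beta_0\gamma}$, and it is strictly better if the policy began with another machine.

Statements a) and b) also hold with $i$ and $j$ exchanged. For normalized $\mu\in O_i$ and $\mu'\in O_j$ it follows that

$$Q_i-Q_j=\sum_{\alpha,\beta}\int B(h;p,q;y_{\alpha\beta\gamma})\,d\mu_\alpha\,d\mu_\beta'\prod_{k\ne i,j}d\eta_k. \tag{3.4}$$

*Step 3 (Factorization):* The right side of (3.4) is a bilinear form in $(\mu,\mu')$, indexed by $(h,\gamma,\eta)$. By c) and Lemma 3.1, all these forms satisfy (3.2) with the same functions $I_i,I_j$.

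Take $\mu'$ nearly concentrated on $\beta_0$ and its type with $c=2$. Take $\mu$ nearly concentrated on $\alpha_0$ and its type with $c=1$ or $c=3$. These two choices give opposite signs. By (3.1) and Lemma 3.2, all the forms are multiples of one form of rank two. They are multilinear in $\eta$, and the admissible $\eta_k$ span the space of measures. Hence the same is true when the $\eta_k$ are arbitrary point masses.

Regard $B(h;p,q;y_{\alpha\beta\gamma})$ as a family of matrices with rows $(\alpha,\omega_i)$ and columns $(\beta,\omega_j)$. Proportionality of these matrices, and the bound on their rank, are expressed by the vanishing of finite minors. The finite sets in Step 1 were arbitrary, so both properties hold without those restrictions. Thus

$$B(h;p,q;y_{\alpha\beta\gamma})=\lambda(h,\gamma;\omega_{-ij})\,Z_\alpha(\omega_i)\wedge Z_\beta'(\omega_j). \tag{3.5}$$

Taking $p=q=1$ and fixed types with next grades 3 and 2 shows that $\lambda$ has constant nonzero sign. By (3.1), the values of $Z_\alpha$ span $\mathbb R^2$ when $p=1$, and those of $Z_\beta'$ do so when $q=1$.

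*Step 4 (Removal of the tails):* Let $\alpha,\alpha'$ have the same $p$. Choose $\beta$, with $q=1$, and $\gamma$ so that their tails lie below those of $\alpha$ and $\alpha'$. Then $y_{\alpha\beta\gamma}=y_{\alpha'\beta\gamma}$, and (3.5) gives $Z_\alpha=Z_{\alpha'}$. So $Z_\alpha$ depends only on $p$, and similarly $Z_\beta'$ depends only on $q$.

Finally, let $\gamma,\gamma'$ put the other machines' operations in the same order. Choose $\alpha,\beta$ with $p=q=1$ and with tails below both. Then (3.5) gives the same value of $\lambda$ for $\gamma$ and $\gamma'$. Hence $\lambda$ depends on $\gamma$ only through $\bar y$. ∎

### C. One Pair of Machines

*Lemma 3.4:* For each pair $i,j$, identity (2.1) holds with some vectors in $\mathbb R^2$, which may depend on the pair, and with a weight of constant nonzero sign.

*Proof:* Apply Lemma 3.3 with $x_i=x_j=0$. Put $Z_0=Z_0'=0$ and

$$z^i(t):=Z_t-Z_{t-1},\qquad z^j(u):=Z_u'-Z_{u-1}'.$$

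For histories containing neither $i$ nor $j$, (3.3) says that $B$ equals $\lambda(\bar h,\bar y;\omega_{-ij})$ times the wedge product of the sums of the vectors in the two blocks. By the definition of $B$,

$$\begin{aligned}B(hi;p-1,q;y)&=B(h;p,q;y)-B(h;1,q;i^{p-1}y),\\ B(hj;p,q-1;y)&=B(h;p,q;y)-B(h;p,1;j^{q-1}y).\end{aligned}$$

So the formula survives when $i$ or $j$ is appended to the history. This proves (2.1) whenever the letters $i,j$ of $h$ all stand at its end.

It remains to show that they may be moved there. Let $k\in\{i,j\}$ and $l\notin\{i,j\}$. Expanding both sides gives

$$G_{ij}(h_1klh_2,y)-G_{ij}(h_1lkh_2,y)=G_{kl}(h_1,h_2ijy)-G_{kl}(h_1,h_2jiy).$$

By Lemma 3.3 for the pair $k,l$, the gain $G_{kl}$ depends on its second argument only after the letters $k,l$ have been deleted. After this deletion $h_2ijy$ and $h_2jiy$ coincide. The right side is therefore zero. ∎

### D. Consistency Between Pairs

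*Lemma 3.5:* The vectors of each machine in Lemma 3.4 can be chosen independently of the other member of the pair.

*Proof:* We may suppose $N\ge3$. Use the test cones $O_i$ at the empty history. Each is defined from the data of one machine, so for small $\epsilon$ the same cones serve for all pairs.

Let $Z^{ij}$ be the linear map that assigns to a test measure of machine $i$ the integral of its block vector $Z_p$ for the pair $i,j$. It maps onto $\mathbb R^2$. Put

$$F_{ij}(\mu_i,\mu_j):=(\operatorname{sign}\lambda_{ij})\,Z^{ij}(\mu_i)\wedge Z^{ji}(\mu_j).$$

By (3.4), $F_{ij}>0$ on the test cones implies $I_i>I_j$.

Fix distinct $i,j,k$. For $\mu_j$ in a nonempty open subset of $O_j$, the function $F_{ij}(\cdot,\mu_j)$ changes sign on $O_i$, and $F_{kj}(\cdot,\mu_j)$ changes sign on $O_k$. Let $H_i,H_k$ be their null hyperplanes. We claim that

$$F_{ik}=0\quad\text{on }H_i\times H_k. \tag{3.6}$$

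Otherwise $F_{ik}$ is nonzero, say positive, at a point of $(H_i\cap O_i)\times(H_k\cap O_k)$. Small changes of $\mu_i$ and $\mu_k$ then make $F_{ij}<0$ and $F_{kj}>0$. This gives $I_i>I_k>I_j>I_i$, which is impossible.

The spaces $Z^{ik}(H_i)$ and $Z^{ki}(H_k)$ are nonzero, and by (3.6) they are the same line. The hyperplane $H_i$ therefore contains $\ker Z^{ik}$. As $\mu_j$ varies, the intersection of the $H_i$ is $\ker Z^{ij}$. Both kernels have codimension two, so they coincide, and $Z^{ik}=AZ^{ij}$ for a unique invertible matrix $A$. By uniqueness, $A$ is unchanged when the finite sets of types and patterns are enlarged. The relation thus holds for all types and block lengths.

We may now use one map $Z^i$ for each machine and regard $F_{ij}$ as a nondegenerate bilinear form in $(Z^i,Z^j)$. It matches each line in the plane of $j$ with the line in the plane of $i$ that annihilates it. Call this projective map $\varphi_{ij}$. By (3.6), $\varphi_{ij}=\varphi_{ik}\varphi_{kj}$ on an open set of lines, and hence on all lines.

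Choose coordinates in the plane of each $i\ne1$ so that $\varphi_{i1}$ is the identity. Then every $\varphi_{ij}$ is the identity. So $F_{ij}(v,v)=0$ for all $v\in\mathbb R^2$, and $F_{ij}$ is a nonzero multiple of the wedge product. Absorb this multiple into $\lambda_{ij}$. ∎

### E. The Signs

We now have (2.1), with each $\lambda_{ij}$ of a constant sign $\varepsilon_{ij}=\varepsilon_{ji}$. By Assumption A, no vector $z^i(t)$ is zero.

Let $v_i$ be a limit point of $z^i(1)/|z^i(1)|$ along types with $g^i(1)\to\infty$. Assumption A gives $\varepsilon_{ij}\,v_i\wedge z\ge0$ for every vector $z$ of machine $j$. Hence $\varepsilon_{ij}\,v_i\wedge v_j\ge0$. Exchanging $i$ and $j$ shows that $v_i=\pm v_j$.

Change the sign of all vectors of a machine where necessary, adjusting the weights, and rotate the plane so that every $v_i$ equals $(1,0)$. Then $\varepsilon_{ij}s^j(u)\ge0$ for all $i\ne j$ and all types. The vectors of $j$ span the plane, so $\varepsilon_{ij}$ depends only on $j$. Being symmetric, it is constant. After a reflection if necessary, we have $\lambda_{ij}>0$ and $s^j(u)\ge0$.

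Suppose $s^i(t)=0$ for some type. Then $G_{ij}=\lambda_{ij}r^i(t)s^j(u)$ cannot take both signs as the type of $j$ varies, contrary to Assumption A. So $s^i(t)>0$. Together with (3.1) and Theorem 2.1, this proves the converse.

*Theorem 3.1:* Under Assumption A, a payoff is indexable if and only if it satisfies the interchange condition. In that case the weights are positive, the values of each $z^i(t)$ span $\mathbb R^2$, and the optimal choices are exactly the machines with largest Gittins index (2.2).

## IV. Calculating the Payoffs and Their Values

### A. Order Splines

Let $S$ be a set of machines. An *order spline* is a continuous function $f:\mathbb R^S\to\mathbb R$ with the following property. For each ordering $\sigma$ of $S$, it agrees on the region $\theta_{\sigma(1)}\ge\theta_{\sigma(2)}\ge\cdots$ with a polynomial $f^\sigma$ of degree at most one in each variable. For empty $S$ it is a constant.

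A family of such polynomials defines an order spline if and only if neighboring ones agree on their common boundary. A multiaffine polynomial that vanishes when $\theta_i=\theta_j$ equals $\theta_i-\theta_j$ times a polynomial in the other variables. The condition is therefore

$$f^{\sigma'ij\sigma''}-f^{\sigma'ji\sigma''}=(\theta_i-\theta_j)\,D_{ij}^{\sigma',\sigma''}f, \tag{4.1}$$

where $D_{ij}^{\sigma',\sigma''}f$ involves neither $\theta_i$ nor $\theta_j$. Examples are the $m$th largest coordinate, the product of the $m$ largest coordinates, and products of order splines in disjoint sets of variables.

### B. The General Payoff

Fix vectors $z^i(t)$ with $s^i(t)>0$, and put $\theta^i(t):=r^i(t)/s^i(t)$. For each $S\subset\{1,\dots,N\}$ let $f_S$ be an order spline on $\mathbb R^S$, whose coefficients may depend on the types of the machines outside $S$. Define

$$U(\pi;\omega)=\sum_S\ \sum_{(t_k)_{k\in S}}\Big(\prod_{k\in S}s^k(t_k)\Big)\,f_S^\sigma\big((\theta^k(t_k))_{k\in S}\big). \tag{4.2}$$

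The inner sum selects one operation from each machine in $S$, and $\sigma$ is the order in which $\pi$ performs the selected operations.

An adjacent interchange affects only those terms that select both interchanged operations. By (4.1), identity (2.1) holds with

$$\lambda_{ij}=\sum_{S\ni i,j}\ \sum_{(t_k)_{k\in S\setminus\{i,j\}}}\Big(\prod_{k\in S\setminus\{i,j\}}s^k(t_k)\Big)\,D_{ij}^{\sigma',\sigma''}f_S\big((\theta^k(t_k))_k\big). \tag{4.3}$$

Here $\sigma'$ and $\sigma''$ list the selected operations that occur in $\bar h$ and $\bar y$. We show that there are no other solutions.

*Lemma 4.1:* Suppose $U$ satisfies (2.1) with real weights, and that the values of $z^i(n_i)$ span $\mathbb R^2$ for each $i$. Then $U$ has the form (4.2).

*Proof:* We eliminate the machines one at a time, using two auxiliary kinds of machine. A *passive* machine is never operated, and its type is only a parameter. A *unit* machine is operated once, its type is its vector $z\in\mathbb R^2$, and the payoff is linear in $z$.

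Suppose $U$ satisfies (2.1) for a system that may already contain such machines, and let $i$ be an original machine. For a word $\pi'$ without the letter $i$, put

$$U^0(\pi'):=U(i^{n_i}\pi').$$

This payoff satisfies (2.1) with $i$ passive.

Write $\pi'=hy$, and move one operation of $i$, with vector $z$, from just before $h$ to just after it. By (2.1) the payoff changes by

$$U^1(hiy;z,\omega_{-i}):=W(h,y;\omega_{-i})\wedge z,$$

where $W$ is the sum of the vectors in $h$, each multiplied by the weight of its interchange with $i$. These weights do not depend on the type of $i$ or on the positions of its other operations. Starting from $i^{n_i}\pi'$, move the operations of $i$ to their places in $\pi$, the last one first. This gives

$$U(\pi)=U^0(\pi')+\sum_{t=1}^{n_i}U^1(\pi^{(t)};z^i(t),\omega_{-i}), \tag{4.4}$$

where $\pi'$ omits all operations of $i$ and $\pi^{(t)}$ omits all but the $t$th.

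We claim that $U^1$ satisfies (2.1) with $i$ a unit machine. For interchanges involving $i$ this follows from the definition of $W$. For the others, observe that

$$U^1(hiy;z^i(n_i),\omega_{-i})=U(i^{n_i-1}hiy)-U(i^{n_i}hy).$$

Both terms on the right satisfy (2.1) for pairs not containing $i$. Choose two types of $i$ whose vectors $z^i(n_i)$ form a basis, and extend linearly to all $z$. This proves the claim. It also shows that $U^1$ remains linear in the vectors of the earlier unit machines.

Apply (4.4) to each original machine in turn. The result is a sum over the sets $S$ of machines made into unit machines, and over one operation of each. Its terms are values of multilinear forms $U_S(\sigma;(z_k)_{k\in S})$ that satisfy (2.1), with the types outside $S$ as parameters. Put

$$f_S^\sigma(\theta):=U_S\big(\sigma;((\theta_k,1))_{k\in S}\big).$$

Then (2.1) gives (4.1), and multilinearity gives (4.2). ∎

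When the vectors span the plane, the weights in (2.1) are determined by $U$ and the vectors. They must therefore equal (4.3). Combining this with Theorems 2.1 and 3.1 gives the main result.

*Theorem 4.1:* Under Assumption A, the following are equivalent.

a) The payoff $U$ is indexable.

b) The payoff $U$ satisfies the interchange condition.

c) The payoff $U$ has the form (4.2), with $s^i(t)>0$ and with all the weights (4.3) nonnegative.

The implications c) $\Rightarrow$ b) $\Rightarrow$ a) do not require Assumption A.

*Remark 4.1:* In Example 2.1 put $c:=(1-a)/a$, so that $a^x=1-c\sum_{t\le x}s^k(t)$. Expanding the discount factor as a product over the machines gives

$$f_S=(-c)^{|S|-1}\min_{k\in S}\theta_k,\qquad S\ne\emptyset.$$

In Example 2.2 with symmetric $w$, one may take $f_{\{i,j\}}=w_{ij}\max(\theta_i,\theta_j)$, and no other nonempty set is needed. The undiscounted tax problem thus has only pair interactions, while the bandit problem has interactions of every order.

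### C. The Optimal Value

Let $\underline\nu^i(t)$ be the smallest of the indexes that machine $i$ has just before its operations $1,\dots,t$. This sequence is determined by that machine alone.

*Theorem 4.2:* If $U$ is as in Theorem 4.1c), with or without Assumption A, the optimal expected payoff is

$$\sum_S E\sum_{(t_k)_{k\in S}}\Big(\prod_{k\in S}s^k(t_k)\Big)\,f_S\big((\underline\nu^k(t_k))_{k\in S}\big). \tag{4.5}$$

*Proof:* Divide the operations of each machine into stages by repeated use of Lemma 2.1. During a stage, $\underline\nu^i$ equals the index at its start. Perform the stages in decreasing order of this value, breaking ties by machine number. This policy follows the index rule and is optimal. Under it, the order $\sigma$ in (4.2) is a function of the numbers $\underline\nu^k(t_k)$, and it arranges them in nonincreasing order.

Fix $S$ and $i\in S$, and condition on all the other machines. The terms in which $t_i$ belongs to a given stage add up to a linear function of the sum of $z^i(t)$ over that stage. Its coefficients depend on machine $i$ only through the index at the start of the stage. By Lemma 2.1, conditionally on the signals received up to that start,

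$$E\sum_{\text{stage}}z^i(t)=E\sum_{\text{stage}}s^i(t)\,(\underline\nu^i(t),1).$$

So the expectation is unchanged if $\theta^i(t)$ is replaced by $\underline\nu^i(t)$. Make this replacement for each $i\in S$ in turn. Every polynomial $f_S^\sigma$ is then evaluated in the region where it equals $f_S$. ∎

## V. Applications

In this section $i(m)$ is the machine operated at time $m$, and $t(m)$ is the number of that operation. We write $R(m):=X^{i(m)}(t(m))$.

### A. Costs That Depend on the Schedule

Let the types be all real reward sequences, and let

$$U=\sum_{m=1}^n a^mR(m)+K(\pi),\qquad 0<a<1.$$

The function $K$ is arbitrary. It may represent switching, lateness, or the lengths of idle periods.

*Corollary 5.1:* This payoff is indexable if and only if there are numbers $k^i(t)$ such that

$$K(\pi)=\text{constant}+\sum_m a^mk^{i(m)}(t(m)).$$

*Proof:* Such a $K$ merely shifts the rewards, so the condition is sufficient. In general,

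$$G_{ij}=a^{|h|+1}(1-a)\,[X^i(t)-X^j(u)+\kappa],$$

where $\kappa$ does not depend on the types. Assumption A holds with $g=X/\delta$ for large $\delta$.

Suppose $U$ is indexable. By Theorem 3.1, $G_{ij}=0$ exactly when $\theta^i(t)=\theta^j(u)$. Hence $\kappa$ depends only on the two operations. Each type of $i$ is tied in this sense with some type of $j$, so $\theta^i(t)$ and $X^i(t)$ determine one another.

Follow ties around any closed chain of operations in which neighbors belong to different machines. One returns to the same $\theta$, and hence to the same reward. Thus $\kappa$ sums to zero around every such chain, and $\kappa=k^i(t)-k^j(u)$ for suitable numbers $k^i(t)$. The difference between $K$ and the displayed sum is then unchanged by every adjacent interchange, so it is constant. ∎

### B. A Different Time Weight for Each Machine

Let the types be all positive reward sequences, and let $U=\sum_m b_{i(m)}(m)R(m)$, where each sequence $b_i$ is strictly decreasing.

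*Corollary 5.2:* Suppose $N\ge3$ and all $n_i\ge2$. This payoff is indexable if and only if there are $a>0$ and $c_i>0$ such that

$$d_i(m):=b_i(m)-b_i(m+1)=c_ia^m,\qquad 1\le m<n.$$

*Proof:* We have $G_{ij}=d_i(m)X^i(t)-d_j(m)X^j(u)$, where $m=t+u-1+|\bar h|$. Assumption A holds with $g=(\log X)/\delta$ for large $\delta$.

If (2.1) holds, moving the first letter of $\bar y$ to the end of $\bar h$ multiplies $G_{ij}$ by a factor independent of $t,u,\omega_i,\omega_j$. So $d_i(m+1)/d_i(m)$ and $d_j(m+1)/d_j(m)$ have one common value for $|\bar h|<m<|\bar h|+n_i+n_j$. These ranges overlap and cover $1,\dots,n-2$. This proves necessity.

Conversely, take $z^i(t)=a^t(c_iX^i(t),1)$ and $\lambda_{ij}=a^{|\bar h|-1}$. ∎

The case $a<1$ is discounting at a common rate. The case $a=1$ is a linear waiting cost, as in the undiscounted tax problem. The case $a>1$ is a waiting cost that grows exponentially.

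### C. Interference in the Tax Problem

In Example 2.2 let the types be all positive sequences $r^i(t),s^i(t)$. Let the numbers $w_{ij}>0$ be arbitrary.

*Corollary 5.3:* This payoff is indexable if and only if

$$w_{ij}w_{jk}w_{ki}=w_{ji}w_{kj}w_{ik}\qquad\text{for all distinct }i,j,k.$$

*Proof:* Assumption A holds with $g=\delta^{-1}\log(r/s)$ for large $\delta$. By (2.3), two operations are tied when $w_{ij}r^i/s^i=w_{ji}r^j/s^j$. If the payoff is indexable, Theorem 3.1 makes ties transitive, which gives the identity.

Conversely, the identity implies $w_{ij}/w_{ji}=c_i/c_j$ for some positive numbers $c_i$. Then (2.1) holds with the vectors $(c_ir^i,s^i)$ and the weights $\lambda_{ij}=w_{ij}/c_i$. ∎

## VI. Conclusions

The bandit problem and the tax problem have index rules for the same reason: the gain from an interchange is a determinant multiplied by a weight that involves only the other machines. For machines operated finitely often, and under the urgency assumption, every indexable payoff has this property. The optimal choices are then always described by a Gittins index, although the payoff may contain interactions of any order and need not be additive over time.

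The converse has definite limits. It concerns expected payoffs, and indexes that use only a machine's own state and work for all finitely supported laws. Idle machines may affect the payoff, but they produce no signals. We have not classified indexes that also use calendar time, or problems with infinitely many operations, arrivals, or controlled machines.

## Appendix A

We prove Lemma 3.1 by constructing initial states from which every optimal policy reaches $(h;\mu)$ with positive probability.

Let $x_k$ be the number of letters $k$ in $h$. Let $M\ge0$ be an integer bounding the grades of all types in the supports of the states $\mu_k$. Choose types $e_k$ that give the $m$th operation of $h$ the grade $M+|h|+1-m$, and all operations outside $h$ the grade 0.

If $x_k=0$, start machine $k$ in state $\mu_k$. Otherwise use the following initial state. With probability $1-\epsilon$ its type is $e_k$ and all its signals are blank. With probability $\epsilon$ its first $x_k-1$ signals are blank, its $x_k$th signal is a flag, and its type and later signals have the law specified by $\mu_k$.

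Suppose a proper initial segment of $h$ has been performed, and every machine that has completed its $x_k>0$ operations has shown its flag. If $\epsilon$ is set to zero in the remaining machines, the next operation of $h$ exceeds every other remaining operation in grade by at least 1. A policy that postpones it is strictly improved by performing it first and then imitating that policy. Hence it is the only optimal choice.

The values $Q_k$ are maxima of finitely many continuous functions of $\epsilon$, so this remains true for small $\epsilon>0$. Every optimal policy therefore reaches $(h;\mu)$ with positive probability, and must select $i$ there. If $I_j\ge I_i$ for some unfinished $j\ne i$, some index policy would select a machine other than $i$ there. This contradicts Definition 2.1. ∎

## Appendix B

We prove Lemma 3.2. By convexity there is $\mu_0\in O$ with $F_0(\mu_0,\mu_0')=0$. Let

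$$H:=\{\mu':F_0(\mu_0,\mu')=0\}.$$

This subspace has codimension at most one. It meets $O'$, so it is spanned by $H\cap O'$.

Suppose $F_0(\cdot,\mu')$ and $F_0(\cdot,\mu_0')$ are linearly independent for some $\mu'\in H\cap O'$. Choose $\xi$ with $F_0(\xi,\mu')>0>F_0(\xi,\mu_0')$. For small $\epsilon>0$, (3.2) gives

$$I'(\mu')<I(\mu_0+\epsilon\xi)<I'(\mu_0')<I(\mu_0-\epsilon\xi)<I'(\mu'),$$

which is impossible. So the map $\mu'\mapsto F_0(\cdot,\mu')$ sends $H$ into a line, and $F_0$ has rank at most two.

Now let $F\in\mathcal F$. For $\mu'$ in a ball about $\mu_0'$, the function $F_0(\cdot,\mu')$ takes both signs on $O$. At each of its zeros in $O$, $F(\cdot,\mu')$ also vanishes. Otherwise a small displacement would give the two forms opposite signs, contrary to (3.2). Hence

$$F(\cdot,\mu')=\kappa(\mu')F_0(\cdot,\mu')$$

on that ball, for some scalar function $\kappa$.

If $F_0(\cdot,\mu')$ and $F_0(\cdot,\mu_0')$ are independent, applying this identity at the midpoint of $\mu'$ and $\mu_0'$ gives $\kappa(\mu')=\kappa(\mu_0')$. When $F_0$ has rank two, such $\mu'$ form a nonempty open subset of the ball. Therefore $F=\kappa(\mu_0')F_0$. ∎
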